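# The worst-case cost of unknown correlations in fits to Gaussian mean square displacements

Claude

*Autonomous unpublished manuscript*

### Abstract

A mean square displacement (MSD), averaged over $M$ trajectories at $N$ sampling times, is usually fitted by weighted least squares (WLS). Generalized least squares (GLS) is more precise but requires the true covariance matrix. We ask how much of this precision can be recovered from the data. For zero-mean Gaussian processes with unknown correlations, we define the loss of an estimator as the worst-case ratio of its mean square error to the GLS variance.

For the amplitude of an MSD of known shape and $M\le N-2$, we prove that the smallest loss of an unbiased estimator is exactly $N-1$. WLS with exact inverse-variance weights attains it. If bias is allowed and $2\le M\le N-2$, the smallest loss is exactly $(N-1)M/(M+2)$. As $N\to\infty$, the smallest loss stays bounded if and only if $\liminf M/N>1$, and it tends to one if and only if $M/N\to\infty$. For the exponent of a power law with unknown amplitude, the loss is infinite when $M\le N-2$ and at least $M/(M-N+2)$ otherwise.

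## Introduction

Diffusion constants and anomalous exponents are often obtained by fitting a function to an ensemble averaged MSD. The averages at different times come from the same trajectories, so their errors are correlated. These correlations affect both the error bars and the best choice of weights.

Fogelmark, Lomholt, Irbäck and Ambjörnsson [1] addressed the error bars. They showed that the correlated chi-square method (CCM), which inverts the sample covariance matrix, is biased or ill-conditioned in much of the $(N,M)$ plane. They recommended WLS together with an error formula that includes the correlations. They also raised the question of an optimal weight matrix, and observed that GLS with the true Brownian covariance has a smaller variance than WLS. Can some other method deliver this gain without being told the covariance?

Earlier positive answers use extra information. Optimal or nearly optimal weights are available when the covariance has Brownian form [2–4]. In econometrics, Altonji and Segal [5] found in simulations that equal weights usually outperform estimated ones for second moments, and they proposed estimating the weights on a separate sample. Cheng, Sánchez-Becerra and Shephard [6] approximate the optimal weights under sparsity assumptions.

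The cost of an unknown covariance is well understood when the observable itself is Gaussian with unrestricted covariance. For a linear fit with $K$ parameters, CCM then inflates the GLS variance by $(M-2)/(M-N+K-2)$ when the denominator is positive [7]. Mourtada [8] gives exact minimax risks for the related regression problem.

These results do not settle the question for squared displacements. If the positions are Gaussian with covariance $V$, their squares have covariance $Q=2V\circ V$, where $\circ$ is the entrywise product. This structure has two consequences. First, an inequality of Vybíral [9] implies that GLS improves on WLS by at most a factor $N$ in an amplitude fit. Second, inserting the sample version of $V$ gives an estimate of $Q$ that is almost surely invertible once $M(M+1)/2\ge N$. One might therefore hope that about $\sqrt N$ trajectories suffice. We know of no earlier lower bound that excludes this.

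In this article we show that the threshold is at $M\approx N$, and we determine the optimal loss exactly below it. The lower bounds apply to all estimators, including those that use the signed positions. They come from a family of processes with one hidden linear relation between the positions.

Two restrictions should be kept in mind. Our statements concern the worst case, and the hard processes have nearly singular covariance matrices. Also, the upper bounds assume Gaussian trajectories, whereas the lower bounds automatically hold for any larger class of processes.

## Methods

### The fitting problem

We observe $M$ independent copies of a zero-mean Gaussian vector of $N$ displacements $x_i$, with a nonsingular correlation matrix $\rho$. We write $y_i=x_i^2$ and $f_i=\langle y_i\rangle$, and a bar denotes an average over trajectories. For motion with $d$ independent, identically distributed components, replace $M$ by $dM$.

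In an *amplitude fit*, $f_i=\theta\varphi_i$ with known $\varphi_i>0$. For a diffusion constant, $\varphi_i$ is proportional to the sampling time $T_i$. After rescaling each $x_i$ we may take $\varphi_i=1$. Wick's theorem then gives
$$Q=2\theta^2H,\qquad H=\rho\circ\rho .$$
The matrix $H$ is positive definite by the Schur product theorem.

A fixed weight matrix yields an estimator $w^T\bar y$ with $\mathbf 1^Tw=1$, whose variance is $2\theta^2w^THw/M$. The minimum over $w$ is the GLS variance
$$\sigma^2_{\rm GLS}=\frac{2\theta^2}{Mn},\qquad n=\mathbf 1^TH^{-1}\mathbf 1=\max_{w\ne0}\frac{2\langle w^Ty\rangle^2}{\operatorname{Var}(w^Ty)} .\tag{1}$$
Thus $n$ is the effective number of independent sampling times.

The exact variances $Q_{ii}$ are known up to a common factor. WLS with their inverses as weights is, after the rescaling,
$$\hat\theta_{\rm WLS}=\frac1N\sum_i\bar y_i .$$
This is the version of WLS meant below. The applications in [1] use sample variances instead.

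### The loss of an estimator

An estimator is any measurable function of all the positions. Its *loss* is
$$\sup_{\theta,\rho}\ \frac{\langle(\hat\theta-\theta)^2\rangle}{\sigma^2_{\rm GLS}} .\tag{2}$$
We write $\mathcal L(N,M)$ for the infimum of the loss over all estimators, and $\mathcal L_{\rm u}(N,M)$ for the infimum over unbiased ones.

For a fit function with $K$ parameters and Jacobian $J_{ia}=\partial f_i/\partial\theta_a$, we define the loss for $\theta_2$ in the same way, with the usual leading-order GLS variance
$$\sigma^2_{\rm GLS}=\frac1M\big[(J^TQ^{-1}J)^{-1}\big]_{22}=\frac1M\min_{J^Tw=e_2}\operatorname{Var}(w^Ty).\tag{3}$$
Here $e_2$ is the second coordinate vector. Throughout, $c$ and $C$ are positive absolute constants, and $z_+=\max(z,0)$.

## Results

Our first result solves the amplitude problem when there are at least two more sampling times than trajectories.

**Theorem 1.** *For Gaussian amplitude fits,*
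$$\mathcal L_{\rm u}(N,M)=N-1\qquad(1\le M\le N-2),$$
$$\mathcal L(N,M)=(N-1)\frac{M}{M+2}\qquad(2\le M\le N-2).$$
*These values are attained by $\hat\theta_{\rm WLS}$ and by $\frac{M}{M+2}\hat\theta_{\rm WLS}$, respectively.*

The factor $M/(M+2)$ is the classical gain from shrinking an estimate of a single variance [12]. Apart from this factor, no regularization, jackknife or likelihood method improves on WLS in the worst case. For comparison, keeping only one sampling time has loss $N$.

In the hard processes, every rescaled position is close to one common displacement, and the small deviations obey one almost exact linear relation. The corresponding combination of *squares* is nearly a chi-square variable with $N-2$ degrees of freedom, which GLS exploits. The relation has $N-2$ unknown coefficients, however, and each trajectory supplies only one equation for them.

Once there are more trajectories than coefficients, the loss drops.

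**Theorem 2.** *For Gaussian amplitude fits with $N\ge3$,*
$$\mathcal L(N,M)\ge\Big(\sqrt{(1-N/M)_+}+C/\sqrt N\Big)^{-2}\qquad(M\ge1),$$
$$\mathcal L(N,M)\le\mathcal L_{\rm u}(N,M)\le1+C\,\frac{N/M}{(1-N/M)^5}\qquad(M>N).$$
*Consequently, as $N\to\infty$, $\mathcal L$ stays bounded if and only if $\liminf M/N>1$, and $\mathcal L\to1$ if and only if $M/N\to\infty$.*

The obstruction can be placed in a short time window. Approximate knowledge of every correlation coefficient therefore does not remove it.

**Theorem 3.** *Let $\rho^0$ be a nonsingular correlation matrix and $0<\delta\le1$. Suppose that a set of $N'$ sampling times contains one time whose correlation under $\rho^0$ with each of the others is at least $1-\delta^2$. If $M\le N'-2$, every amplitude estimator has loss at least $c\,\delta^2N'$, even when (2) is restricted to $\max_{i,j}|\rho_{ij}-\rho^0_{ij}|\le7\delta$.*

For Brownian motion with $T_i\propto i$ we have $\rho^0_{iN}=\sqrt{i/N}$, so we can take $N'\ge\delta^2N$. The loss in this neighbourhood of Brownian motion is then at least $c\,\delta^4N$ whenever $M\le\delta^2N-2$. For fixed $\delta$ this order in $N$ is optimal, because WLS has loss at most $N-1$.

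Finally, for parameters that change the shape of the MSD, the loss has no such ceiling.

**Theorem 4.** *Let $f_i=\theta_1\varphi_i(\theta_2,\dots,\theta_K)$ be smooth and positive, with $N>K\ge2$, and let $J$ have rank $K$ at a point $\boldsymbol\theta^0$. On every sufficiently small neighbourhood of $\boldsymbol\theta^0$, with $\rho$ unrestricted, every estimator of $\theta_2$ has infinite loss if $M\le N-K$. If $M>N-K$, its loss is at least*
$$\frac{M}{M-N+K}.$$

With $K=2$ this covers the exponent of the power law $\theta_1T^{\theta_2}$ used in [1].

## Discussion, conclusion and outlook

The failure of CCM for few trajectories reflects a lack of information as well as a numerical problem. For Gaussian amplitude fits with $M\le N-2$, WLS is exactly minimax among unbiased estimators. A better guarantee requires assumptions on the process, and Theorem 3 shows that entrywise closeness to Brownian motion is too weak to change the order of the loss. Assumptions that exclude nearly exact linear relations, such as a bound on the condition number, define a different problem.

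We have not determined the exact loss above the threshold. When $N\to\infty$ with $N/M\to\alpha<1$, our bounds are $1/(1-\alpha)$ and $1+C\alpha/(1-\alpha)^5$. They locate the threshold and give the right order of the excess for small $\alpha$, but they differ as $\alpha\to1$. We also prove no upper bound to accompany Theorem 4.

## Supplementary Methods

### A. Processes with a hidden linear relation

Put $p=N-2\ge1$ and label the sampling times $0,1,\dots,p+1$, in any order. Let
$$\Gamma=\Big(1+\frac1p\Big)I-\frac1p\mathbf 1\mathbf 1^T,\qquad \Gamma^{-1}=\frac p{p+1}\big(I+\mathbf 1\mathbf 1^T\big).$$
This is a $p\times p$ correlation matrix with $\mathbf 1^T\Gamma\mathbf 1=1$.

Take independent $x_0\sim\mathcal N(0,f_0)$, $\xi\sim\mathcal N(0,\Gamma)$ and $\eta\sim\mathcal N(0,1)$. For $\gamma\in\mathbb R^p$, $s>0$ and small $\varepsilon>0$, define
$$x_j=a_jx_0+\varepsilon\xi_j\quad(1\le j\le p),\qquad x_{p+1}=bx_0+\varepsilon\gamma^T\xi+\varepsilon^2s\eta,\tag{S1}$$
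where
$$a_j=\sqrt{\frac{f_j-\varepsilon^2}{f_0}},\qquad b=\sqrt{\frac{f_{p+1}-\varepsilon^2\gamma^T\Gamma\gamma-\varepsilon^4s^2}{f_0}} .$$
This Gaussian vector is nonsingular, and $\langle x_i^2\rangle=f_i$ exactly.

The variances will depend on a scalar parameter $t$. We assume that $f_0(t)>0$ is smooth and independent of $\varepsilon$, and that
$$f_i/f_0=1+\varepsilon^2r_i(t,\varepsilon),$$
with $r_i$ smooth up to $\varepsilon=0$. Limits as $\varepsilon\to0$ are taken at fixed $N,M,s$, uniformly for $(t,\gamma)$ in compact sets.

#### A.1 A statistic available to GLS

Consider the following linear combination of the squares:
$$Y=\frac1{\varepsilon^2}\Big[y_{p+1}-b^2y_0-\sum_{j=1}^p\frac{b\gamma_j}{a_j}\,(y_j-a_j^2y_0)\Big].$$
On substituting (S1), the terms $x_0\xi_j$ cancel and leave
$$Y=2bs\,x_0\eta+(\gamma^T\xi+\varepsilon s\eta)^2-\sum_j\frac{b\gamma_j}{a_j}\,\xi_j^2 .\tag{S2}$$
The conditional mean of $Y$ given $x_0$ is constant, so $Y$ is uncorrelated with $y_0$.

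#### A.2 The regression seen by an estimator

Set $z_j=(x_j-x_0)/\varepsilon$ and $u=(x_{p+1}-x_0)/\varepsilon$. This invertible change of variables does not involve $t$ or $\gamma$. It gives
$$z_j=\xi_j+\frac{a_j-1}{\varepsilon}x_0,\qquad u=\gamma^Tz+\varepsilon(\beta x_0+s\eta),\tag{S3}$$
where
$$\beta=\varepsilon^{-2}\Big[b-1-\sum_j\gamma_j(a_j-1)\Big].$$
We have $(a_j-1)/\varepsilon^2=(r_j-1/f_0)/(a_j+1)$, and a similar identity holds for $b$. Hence $\beta$ is smooth up to $\varepsilon=0$, where it equals
$$\beta_0(t,\gamma)=\frac12\Big(r_{p+1}-\sum_j\gamma_jr_j\Big)-\frac{\gamma^T\Gamma\gamma-\mathbf 1^T\gamma}{2f_0}.\tag{S4}$$

### B. An information inequality

Let $X\in\mathbb R^M$ collect the values of $x_0$. We allow the estimator to see, besides the trajectories, a nonsingular Gaussian vector $D$ of which $X$ is a fixed linear function. We assume that $D$ is independent of all the $\xi$ and $\eta$, and that its law depends smoothly on $t$ and not on $\gamma$ or $\varepsilon$. Let $I_0(t)$ be its Fisher information. Except in Section C.3, $D=X$.

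By a *prior* we mean a probability density that is the square of a smooth, compactly supported function. Its Fisher information is finite.

**Lemma 5.** *Let $\psi$ be a prior for $t$, let $\gamma_0\in\mathbb R^p$, and let $\mathcal G\subseteq\mathbb R^p$ be a subspace of dimension $q\ge1$. Suppose that for every small $\varepsilon$ some estimator satisfies*
$$\langle(\hat t-t)^2\rangle\le L\,\sigma_\varepsilon^2(t,\gamma)$$
*for all $t\in\operatorname{supp}\psi$ and all $\gamma$ in a fixed neighbourhood of $\gamma_0$ in $\gamma_0+\mathcal G$. Suppose also that $\sigma_\varepsilon^2$ converges uniformly to a positive continuous function $\sigma_0^2$. Then, with $\dot\beta=\partial_t\beta_0(t,\gamma_0)$,*
$$\frac1L\le\int\sigma_0^2(t,\gamma_0)\Big[I_0+(M-q)_+\frac{f_0\dot\beta^2}{s^2}+\Big(\frac{\psi'}{\psi}\Big)^2\Big]\psi\,dt .\tag{S5}$$
*For unbiased estimators the last term in the bracket can be omitted.*

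The proof follows that of the van Trees inequality [10], with a direction of differentiation that depends on the data. Such test functions belong to the general class of Weinstein and Weiss [11].

*Proof.* Put a prior $\pi$ on the given neighbourhood of $\gamma_0$. Gradients in $\gamma$ are taken along $\mathcal G$. Let $Z$ and $\Xi$ be the $M\times p$ matrices whose rows are the samples of $z$ and $\xi$, and let $\boldsymbol\eta\in\mathbb R^M$ collect the samples of $\eta$.

Let the columns of $B$ be an orthonormal basis of $\mathcal G$, and put $Z_B=ZB$. For $\mu>0$ define
$$h=-\varepsilon\dot\beta\,B(Z_B^TZ_B+\mu I)^{-1}Z_B^TX,\qquad P_\mu=Z_B(Z_B^TZ_B+\mu I)^{-1}Z_B^T .$$
Then
$$Zh=-\varepsilon\dot\beta P_\mu X,\qquad \|P_\mu\|\le1,\qquad |h|\le\frac{\varepsilon|\dot\beta||X|}{2\sqrt\mu}.$$
As a function of the data and the parameters, $h$ does not depend on $\gamma$.

Let $F$ be the joint density of $t$, $\gamma$ and the data, and put
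$$\Psi=(\partial_t+h^T\nabla_\gamma)\ln F .$$
By (S3), $F$ is the product of $\psi\pi$, the density of $D$, the density of $Z$ given $X$, and a Gaussian regression density. Differentiating these factors gives
$$\Psi=\frac{\psi'}\psi+S_0+S_1+h^T\nabla\ln\pi+\frac1s\boldsymbol\eta^T\Big[(\partial_t\beta+h^T\nabla_\gamma\beta)X-\dot\beta P_\mu X\Big].\tag{S6}$$
Here $S_0$ is the score of $D$, and $S_1=\varepsilon^{-1}X^T\Xi\,\Gamma^{-1}\partial_ta$ with $a=(a_1,\dots,a_p)^T$.

All terms in (S6) are square integrable, so Fubini's theorem applies to $(\hat t-t)\Psi F$. At fixed data, integrate by parts in $t$ and $\gamma$. The $\gamma$ derivative contributes zero, and we obtain $\langle(\hat t-t)\Psi\rangle=1$, where the average now includes both priors. The Cauchy–Schwarz inequality gives
$$1\le\big\langle(\hat t-t)^2/\sigma_\varepsilon^2\big\rangle\,\big\langle\sigma_\varepsilon^2\Psi^2\big\rangle\le L\,\langle\sigma_\varepsilon^2\Psi^2\rangle .$$

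We take three limits in order.

1. Let $\varepsilon\to0$. Since $\partial_ta=O(\varepsilon^2)$, the term $S_1$ is $O(\varepsilon)$ in $L^2$. So are the two terms of (S6) that contain $h$. Also $Z\to\Xi$ and $\partial_t\beta\to\partial_t\beta_0$.
2. Let $\pi$ concentrate at $\gamma_0$, so that $\partial_t\beta_0\to\dot\beta$.
3. Let $\mu\to0$. Then $P_\mu$ tends to the orthogonal projector $P$ onto the column space of $\Xi B$.

By dominated convergence, the inequality holds with $\sigma_\varepsilon^2$ replaced by $\sigma_0^2(t,\gamma_0)$ and $\Psi$ replaced by
$$\frac{\psi'}\psi+S_0+\frac{\dot\beta}{s}\,\boldsymbol\eta^T(I-P)X .$$
Given $t$, these three terms are orthogonal. The projector $P$ is independent of $X$ and has rank $\min(M,q)$ almost surely. The last term therefore has second moment $(M-q)_+f_0\dot\beta^2/s^2$, which proves (S5).

If $\hat t$ is unbiased, then $\langle(\hat t-t)\psi'/\psi\rangle=0$. The same argument then applies to $\Psi-\psi'/\psi$. ∎

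### C. Lower bounds for the amplitude

Take $t=\theta$, all $f_i=\theta$, $\mathcal G=\mathbb R^p$ and $\gamma_0=-\mathbf 1$. Put
$$\kappa=\frac{(p+1)^2}{2s^2\theta},\qquad k=(M-p)_+ .$$
Equation (S4) gives $\dot\beta=(p+1)/(2\theta^2)$, so $f_0\dot\beta^2/s^2=\kappa/(2\theta^2)$. For $D=X$ we have $I_0=M/(2\theta^2)$.

Since $y_0$ and $Y$ are uncorrelated, maximizing (1) over their linear combinations gives
$$n\ge n_\varepsilon:=1+\frac{2\langle Y\rangle^2}{\operatorname{Var}Y}.$$
At $\varepsilon=0$ and $\gamma=\gamma_0$, equation (S2) becomes
$$Y=2s\,x_0\eta+(\mathbf 1^T\xi)^2+|\xi|^2=2s\,x_0\eta+\frac{p+1}p\,\xi^T\Gamma^{-1}\xi .$$
The form $\xi^T\Gamma^{-1}\xi$ is chi-square with $p$ degrees of freedom. Hence $\langle Y\rangle=p+1$ and $\operatorname{Var}Y=4s^2\theta+2(p+1)^2/p$, so that
$$n_0=1+\frac1{1/\kappa+1/p}.\tag{S7}$$

Apply Lemma 5 with $\sigma_\varepsilon^2=2\theta^2/(Mn_\varepsilon)\ge\sigma_{\rm GLS}^2$. Every estimator with finite loss $L$ satisfies
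$$\frac1L\le\int\frac{M+k\kappa+2\theta^2(\psi'/\psi)^2}{Mn_0}\,\psi\,d\theta\tag{S8}$$
for all $s>0$ and all priors $\psi$ on $(0,\infty)$. The term containing $\psi'$ is absent for unbiased estimators.

#### C.1 The lower bounds in Theorem 1

Let $M\le p$, so that $k=0$. As $s\to0$, we have $n_0\to p+1=N-1$ uniformly on the support of $\psi$. For unbiased estimators, (S8) gives $L\ge N-1$.

For general estimators, take $\psi(\theta)=\chi(\ln\theta)/\theta$, where $\chi$ is a prior on $\mathbb R$. Then
$$\int\theta^2\frac{\psi'^2}{\psi}\,d\theta=\int\Big(\frac{\chi'}{\chi}-1\Big)^2\chi=1+\int\frac{\chi'^2}{\chi}.$$
Dilating $\chi$ makes the last integral arbitrarily small. Therefore $L\ge(N-1)M/(M+2)$ for $1\le M\le N-2$. ∎

#### C.2 The lower bound in Theorem 2

For $M\le p$, Section C.1 gives $1/L\le3/(N-1)$, which suffices.

Let $M>p$ and fix one prior $\psi$ supported in $[1,2]$. Choose $s$ so that $\kappa=\kappa_0/\theta$ with $\kappa_0=\sqrt{Mp/k}$. Using $1/n_0\le1/\kappa+1/p$ in (S8), we get
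$$\frac1L\le\frac kM+\frac{k\kappa_0}{Mp}+C\Big(\frac1{\kappa_0}+\frac1p\Big)\le\Big(\sqrt{\frac kM}+\frac{C}{\sqrt p}\Big)^2 .$$
The claim follows because $p\ge N/3$ and $k/M\le(1-N/M)_++2/(N-1)$. ∎

#### C.3 Proof of Theorem 3

Call the given set of times the window, label its distinguished time $0$, and now put $p=N'-2$. For $\theta\in[1+\delta,1+2\delta]$, take independent $x'\sim\mathcal N(0,\rho^0)$ and $G\sim\mathcal N(0,\theta-1)$.

Set $x_i=x_i'+G$ at time $0$ and at all times outside the window. Define the other positions in the window from $x_0$ by (S1), with all $f_i=\theta$. The resulting vector is nonsingular, and every position has variance $\theta$.

We first check that its correlations are admissible. Write $i'=0$ for $i$ in the window and $i'=i$ otherwise. As $\varepsilon\to0$,
$$\rho_{ij}\to\frac{\rho^0_{i'j'}+\theta-1}{\theta},$$
which differs from $\rho^0_{i'j'}$ by at most $4\delta$. Since $\langle(x_i'-x'_{i'})^2\rangle\le2\delta^2$, we also have $|\rho^0_{i'j'}-\rho^0_{ij}|\le2\sqrt2\,\delta$. Thus $\max_{i,j}|\rho_{ij}-\rho^0_{ij}|<7\delta$ for small $\varepsilon$.

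Let $D$ consist of all samples of $G$ and $x'$. Then $I_0=M/(2(\theta-1)^2)\le M/(2\delta^2)$. The bound $n\ge n_\varepsilon$ still holds, because it uses only the window.

Choose $\psi$ on $[1+\delta,1+2\delta]$ with Fisher information at most $C/\delta^2$. Since $M\le p$ and $\theta\le3$, Lemma 5 followed by $s\to0$ gives
$$\frac1L\le\frac{18}{M(N'-1)}\Big(\frac M{2\delta^2}+\frac C{\delta^2}\Big).$$
Hence $L\ge c\,\delta^2N'$. ∎

### D. Lower bound for shape parameters

We prove Theorem 4. Rescale the positions so that $f_i(\boldsymbol\theta^0)=1$. Let $E(\boldsymbol\theta)$ be the $N\times K$ matrix with entries $\partial\ln f_i/\partial\theta_a$. Its first column is proportional to $\mathbf 1$, and $E_0=E(\boldsymbol\theta^0)$ has rank $K$.

#### D.1 Choice of the relation

Choose $v$ with $E_0^Tv=e_2$. Then $\mathbf 1^Tv=0$. Relabel the times so that $v_{p+1}\ne0$, and divide $v$ by this entry. It now has the form
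$$v(\gamma)=(\mathbf 1^T\gamma-1,\,-\gamma_1,\dots,-\gamma_p,\,1)^T$$
for some $\gamma=\gamma_0$.

The first component of $E_0^Tv(\gamma)$ vanishes for every $\gamma$. Requiring components $3,\dots,K$ to vanish imposes $K-2$ affine conditions, which $\gamma_0$ satisfies. There is therefore a subspace $\mathcal G$ of dimension $q=N-K$ such that
$$E_0^Tv(\gamma)=\Lambda(\gamma)\,e_2\quad\text{on }\gamma_0+\mathcal G,\qquad \Lambda_0:=\Lambda(\gamma_0)\ne0 .$$

Set $\theta_2=\theta_2^0+\varepsilon^2t$, keep $\theta_3,\dots,\theta_K$ fixed, and adjust $\theta_1$ so that $f_0=1$. For bounded $t$ and small $\varepsilon$, these parameters lie in the given neighbourhood. The assumptions of Section A hold, with
$$r_i(t,0)=t\,[(E_0)_{i2}-(E_0)_{02}].$$
Hence $\dot\beta=\Lambda_0/2$ and $I_0=0$.

#### D.2 The GLS variance

Write $Y-\langle Y\rangle y_0=\sum_iw_i\,y_i/f_i$. This variable has mean zero, so $\mathbf 1^Tw=0$. The definition of $Y$ gives $\varepsilon^2w_i=v_i(\gamma)+O(\varepsilon^2)$ for $i\ge1$. The same then holds for $i=0$, because both vectors sum to zero. Since $E=E_0+O(\varepsilon^2)$,
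$$E^Tw=\varepsilon^{-2}\Lambda(\gamma)e_2+O(1),$$
and the first component is exactly zero.

Because $E_0$ has full column rank, there is a bounded correction $w'$ with
$$E^T(w+w')=\varepsilon^{-2}\Lambda(\gamma)e_2 .$$
The first component shows that $\mathbf 1^Tw'=0$. Every $y_i/f_i$ tends to $y_0$ in $L^2$, so $\sum_iw_i'y_i/f_i\to0$ in $L^2$.

The weights $\varepsilon^2(w_i+w_i')/(\Lambda(\gamma)f_i)$ are admissible in (3). By (S2), the GLS variance of $\theta_2$ is therefore at most $\varepsilon^4\sigma_\varepsilon^2$, where $\sigma_\varepsilon^2$ converges uniformly, for $\gamma$ near $\gamma_0$, to a positive continuous function with
$$\sigma_0^2(t,\gamma_0)=\frac{4s^2+C_0}{M\Lambda_0^2}.$$
Here $C_0$ depends on $\gamma_0$ and $p$, but not on $s$ or $t$.

#### D.3 Conclusion

Suppose that $\hat\theta_2$ has finite loss $L$. Lemma 5, applied to $\hat t=(\hat\theta_2-\theta_2^0)/\varepsilon^2$, gives
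$$\frac1L\le\frac{4s^2+C_0}{M\Lambda_0^2}\Big[(M-q)_+\frac{\Lambda_0^2}{4s^2}+\int\frac{\psi'^2}{\psi}\Big].$$
Dilate $\psi$ to remove the integral, and then let $s\to\infty$. The result is $1/L\le(M-N+K)_+/M$. This is a contradiction for $M\le N-K$, and it is the stated bound otherwise. ∎

### E. Upper bounds

#### E.1 The loss of WLS

The first assertion of the next lemma is Vybíral's inequality [9]. The second is what reduces the loss from $N$ to $N-1$.

**Lemma 6.** *We always have $n\le N$. If $n>N-1$, then $\mathbf 1^TH\mathbf 1<N+2$.*

*Proof.* Let $v=H^{-1}\mathbf 1$ and $A=\rho^{1/2}\operatorname{diag}(v)\rho^{1/2}$. Then $\operatorname{tr}A=\mathbf 1^Tv=n$ and $\operatorname{tr}A^2=v^THv=n$. If $A$ has $r$ positive eigenvalues, the Cauchy–Schwarz inequality gives $n\le\sqrt{rn}$, so $n\le r\le N$.

Suppose that $n>N-1$. Then $r=N$, so every $v_i$ is positive. The equation $Hv=\mathbf 1$ reads
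$$1-v_i=\sum_{j\ne i}H_{ij}v_j\ge0 .$$
The left sides sum to $N-n<1$. Hence $v_i+v_j>1$ for $i\ne j$, and
$$\sum_{i<j}H_{ij}\le\sum_{i<j}H_{ij}(v_i+v_j)=N-n<1 .$$
Since $H_{ii}=1$, the claim follows. ∎

Put $\omega=\mathbf 1^TH\mathbf 1/N^2\le1$. The ratio in (2) for $\hat\theta_{\rm WLS}$ is $n\omega$. It is at most $N-1$ when $n\le N-1$. Otherwise Lemma 6 gives $n\omega\le(N+2)/N$, which is at most $N-1$ for $N\ge3$.

For $\frac M{M+2}\hat\theta_{\rm WLS}$, adding the variance and the squared bias gives the ratio
$$\frac{M\,n\,(M\omega+2)}{(M+2)^2}.$$
We need $n(M\omega+2)\le(N-1)(M+2)$. This is immediate when $n\le N-1$. Otherwise, for $N\ge4$ and $M\ge2$,
$$n(M\omega+2)\le\tfrac32M+2N\le(N-1)(M+2).$$
Together with Section C.1, this proves Theorem 1. ∎

#### E.2 The upper bound in Theorem 2

If $0<M-N<20$, the loss $N-1$ of WLS already satisfies the bound for a suitable $C$. Assume that $M-N\ge20$.

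**The estimator.** We use sample splitting as in [5, 6], together with Wick's theorem. Divide the trajectories into $g\le4M/(M-N)$ groups, each of size at most $(M-N)/2$. For group $j$, let $\bar V_j$ be the average of $xx^T$ over all the other trajectories, and set
$$w^{(j)}=\frac{(\bar V_j\circ\bar V_j)^{-1}\mathbf 1}{\mathbf 1^T(\bar V_j\circ\bar V_j)^{-1}\mathbf 1},\qquad \hat\theta=\frac1M\sum_j\ \sum_{m\in\text{group }j}w^{(j)T}y^{(m)} .$$
The weights sum to one and are independent of the trajectories to which they are applied. They are square integrable by (S12) below, so $\hat\theta$ is unbiased.

**Reduction to the error in the weights.** Let $w_*=H^{-1}\mathbf 1/n$ and $d_j=w^{(j)}-w_*$. Then $\mathbf 1^Td_j=0$, and hence $w_*^THd_j=0$. Write
$$\hat\theta-\theta=(w_*^T\bar y-\theta)+\sum_jR_j,\qquad R_j=\frac1M\sum_{m\in\text{group }j}d_j^T\big(y^{(m)}-\theta\mathbf 1\big).$$
Conditioning on the other groups shows that each $R_j$ is uncorrelated with the first term. Using $(\sum_jR_j)^2\le g\sum_jR_j^2$, we obtain
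$$\frac{\operatorname{Var}\hat\theta}{\sigma^2_{\rm GLS}}\le1+g\max_j\,\langle n\,d_j^THd_j\rangle .\tag{S9}$$

**A deterministic bound.** Fix $j$, put $V=\theta\rho$, and let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $S=V^{-1/2}\bar V_jV^{-1/2}$. For any $w$, the matrix $A=V^{1/2}\operatorname{diag}(w)V^{1/2}$ satisfies
$$w^T(\bar V_j\circ\bar V_j)w=\operatorname{tr}(ASAS),\qquad \theta^2w^THw=\operatorname{tr}A^2 .$$
Hence $W=\theta^{-2}H^{-1/2}(\bar V_j\circ\bar V_j)H^{-1/2}$ has its spectrum in $[\lambda_-^2,\lambda_+^2]$. The Kantorovich inequality [13] then states that, for $z\neq0$,
$$\frac{(z^TWz)(z^TW^{-1}z)}{|z|^4}\le\frac{(\lambda_+^2+\lambda_-^2)^2}{4\lambda_+^2\lambda_-^2}.$$
For $z=W^{-1/2}H^{-1/2}\mathbf 1$, the left side equals $n\,w^{(j)T}Hw^{(j)}=1+n\,d_j^THd_j$. Therefore
$$n\,d_j^THd_j\le\frac{(\lambda_+-\lambda_-)^2}{\lambda_-^2}\le\frac{4\|S-I\|^2}{\lambda_-^2}.\tag{S10}$$

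**Averaging.** We have $S=\Omega\Omega^T/M'$, where $\Omega$ is an $N\times M'$ standard Gaussian matrix. Here $M/2\le M'\le M$ and $\nu:=M'-N\ge(M-N)/2\ge10$. We use two standard estimates.

- For $\tau\ge0$, all singular values of $\Omega$ lie within $\sqrt N+\tau$ of $\sqrt{M'}$, except with probability at most $2e^{-\tau^2/2}$ [14, Theorem II.13].
- For $\tau\ge1$ and $\nu\ge4$, the norm of the pseudoinverse of $\Omega$ exceeds $e\tau\sqrt{M'}/(\nu+1)$ with probability at most $\tau^{-\nu}$ [15, Proposition 10.4].

Integrating these tails gives
$$\langle\|S-I\|^4\rangle\le C(N/M')^2,\qquad \langle\lambda_-^{-4}\rangle\le C(M'/\nu)^8 .\tag{S11}$$
By (S10), (S11) and the Cauchy–Schwarz inequality,
$$\langle n\,d_j^THd_j\rangle\le C\,\frac NM\Big(\frac M{M-N}\Big)^4.\tag{S12}$$
Inserting this and $g\le4M/(M-N)$ into (S9) proves the upper bound. The two asymptotic statements in Theorem 2 follow by applying the upper and lower bounds along subsequences. ∎

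## References

1. Fogelmark, K., Lomholt, M. A., Irbäck, A. & Ambjörnsson, T. Fitting a function to time-dependent ensemble averaged data. arXiv:1805.03057 (2018).
2. Boyer, D., Dean, D. S., Mejía-Monasterio, C. & Oshanin, G. Optimal fits of diffusion constants from single time data points of Brownian trajectories. arXiv:1211.1151 (2012).
3. Bullerjahn, J. T., von Bülow, S. & Hummer, G. Optimal estimates of diffusion coefficients from molecular dynamics simulations. arXiv:2003.09193 (2020).
4. McCluskey, A. R., Coles, S. W. & Morgan, B. J. Accurate estimation of diffusion coefficients and their uncertainties from computer simulation. arXiv:2305.18244 (2023).
5. Altonji, J. G. & Segal, L. M. Small-sample bias in GMM estimation of covariance structures. *Journal of Business & Economic Statistics* **14**, 353–366 (1996).
6. Cheng, X., Sánchez-Becerra, A. & Shephard, A. How to weight in moments matching: a new approach and applications to earnings dynamics. Cemmap working paper CWP13/23 (2023).
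7. Rao, C. R. Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proceedings of the Fifth Berkeley Symposium* **1**, 355–372 (1967).
8. Mourtada, J. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* **50**, 2157–2178 (2022).
9. Vybíral, J. A variant of Schur's product theorem and its applications. *Advances in Mathematics* **368**, 107140 (2020).
10. Gill, R. D. & Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79 (1995).
11. Weinstein, E. & Weiss, A. J. A general class of lower bounds in parameter estimation. *IEEE Transactions on Information Theory* **34**, 338–342 (1988).
12. Hodges, J. L. & Lehmann, E. L. Some applications of the Cramér–Rao inequality. *Proceedings of the Second Berkeley Symposium*, 13–22 (1951).
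13. Horn, R. A. & Johnson, C. R. *Matrix Analysis*, 2nd edn (Cambridge University Press, 2013).
14. Davidson, K. R. & Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366 (North-Holland, 2001).
15. Halko, N., Martinsson, P.-G. & Tropp, J. A. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* **53**, 217–288 (2011).
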